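# Every Noise at Once: The Complexity of Distributionally Robust Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

The law of a sensor's noise is rarely known. Berrada et al. (2021) therefore proposed verifying a neural network against *every* i.i.d. noise distribution that is centered, bounded and sub-Gaussian, and gave an incomplete method for doing so. We give a verifier for this specification that is sound and complete, up to a chosen tolerance and confidence, and we prove matching lower bounds under the randomized Exponential Time Hypothesis.

Consider $n$ inputs and a constant tolerance. For Bayesian networks with a Gaussian first layer and a constant signal-to-noise ratio per input, the complexity is $n^{\Theta(\log n)}$, with no restriction on the later layers. For ReLU networks of any width, with unit noise amplitude and a product of spectral norms at most one, it is $\exp(n^{1/3\pm o(1)})$ at every depth from five to $o(\log n)$. At unrestricted depth it is $\exp(n^{1/2\pm o(1)})$. If the noise is independent but not identically distributed, all three problems need time $\exp(n^{1-o(1)})$.

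The verifier tests a finite list of noise laws that depends on the network only through a few numerical bounds. The main technical step is a quantization inequality for deep networks under arbitrary i.i.d. inputs, with constants independent of the input dimension and the width.

## 1 Introduction

Robustness to one known noise distribution can be checked by sampling, but the answer may change with the distribution. Robustness to all bounded perturbations avoids this dependence, but it is pessimistic and NP-hard to check (Katz et al., 2017). Berrada et al. (2021) introduced a specification between the two. An adversary picks a noise law from a large class, and each input coordinate receives an independent draw from that law.

Their functional Lagrangian framework splits verification into one subproblem per layer. With optimal multipliers, only the subproblem at the input remains. It is a non-convex optimization over an infinite-dimensional set of distributions. They bound it for multipliers consisting of a linear and an exponential term, and they leave more expressive tractable choices to future work. This raises a basic question: can the specification be verified completely, and at what cost?

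We answer this question for both stochastic and deterministic networks. The cost is governed by the number of atoms that a nearly worst-case noise law needs. Our contributions are as follows.

- We give a sound and complete verifier (Theorem 1). For Gaussian Bayesian neural networks (BNNs), it is quasi-polynomial regardless of the depth and the later weights. It is polynomial when the signal-to-noise ratio per input is polynomially small.
- We prove that every noise law can be replaced by one with $k$ atoms while changing the mean output of every fixed-depth ReLU network by at most $k^{-3/2+o(1)}$ times a product of weight norms (Proposition 3). The law may be singular, and the constant does not depend on the dimension.
- We prove matching lower bounds (Theorem 2). They hold for all algorithms under the randomized Exponential Time Hypothesis (ETH), and unconditionally for algorithms that only evaluate the network.

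**Table 1.** Complexity at constant tolerance and unit noise amplitude, up to factors polynomial in the network size. The parameter $\beta$ is defined in Section 3.1, and $D$ is the number of hidden layers. Lower bounds assume randomized ETH.

| Network | i.i.d. noise | Independent noise, or $\ell_\infty$ perturbations |
|---|---|---|
| Gaussian first layer, $\beta=1$ | $n^{\Theta(\log n)}$ | at least $\exp(n^{1-o(1)})$ |
| ReLU, $\prod_l\lVert W_l\rVert\le1$, $5\le D=o(\log n)$ | $\exp(n^{1/3\pm o(1)})$ | at least $\exp(n^{1-o(1)})$ |
| ReLU, $\prod_l\lVert W_l\rVert\le1$, unrestricted $D$ | $\exp(n^{1/2\pm o(1)})$ | at least $\exp(n^{1-o(1)})$ |

## 2 Distributionally Robust Specifications

### 2.1 Notation

Let $\phi$ be a possibly stochastic network on $\mathbb R^n$, and let $c$ map its output to $[0,1]$. Write $h(x)=\mathbb E\,c(\phi(x))$. The randomness of the network is independent of the input noise.

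The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. We write $t_+=\mathrm{ReLU}(t)$. Logarithms are natural unless indicated, and $C$ is an absolute constant that may change between occurrences.

### 2.2 Problem Formulation

Fix a nominal input $\bar x$ and rationals $r,\sigma>0$. Let $\mathcal P$ be the set of mean-zero laws $p$ on $[-r,r]$ such that
$$\int e^{t\omega}\,dp(\omega)\le e^{\sigma^2t^2/2}\qquad\text{for all }t\in\mathbb R.$$
Define
$$V(p)=\mathbb E_{\omega\sim p^{\otimes n}}\,h(\bar x+\omega),\qquad \mathrm{OPT}=\sup_{p\in\mathcal P}V(p).$$
The specification is $\mathrm{OPT}\le p_{\max}$. When $\sigma\ge r$, Hoeffding's lemma shows that $\mathcal P$ contains every mean-zero law on $[-r,r]$.

**Definition 1 (Complete verification).** Given $\epsilon,\delta\in(0,1)$, output a number $U$ and a law $q\in\mathcal P$ such that, with probability at least $1-\delta$,
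$$\mathrm{OPT}\le U\le V(q)+\epsilon.\tag{1}$$

A specification that holds with margin $\epsilon$ is then certified by $U$. One that fails by more than $\epsilon$ is refuted by $q$.

### 2.3 Examples of Specifications

**Distributionally Robust OOD Detection.** Let $\bar x$ be out of distribution, and take $c(y)=\mathrm{softmax}(y)_i$ for each label $i$. The specification says that no admissible noise makes the network confident on average. This is the task of Berrada et al. (2021, Sections 2.3, 3.3 and 5.3).

**Classification under Unknown Noise.** Let $i$ be the true label. For each $j\ne i$, take $c(y)=(1+\mathrm{softmax}(y)_j-\mathrm{softmax}(y)_i)/2$ and $p_{\max}=1/2$.

## 3 Verification with Few Atoms

### 3.1 General Framework

**Assumptions.** We need one of the following two assumptions. The verifier may use any upper bound on $\beta$ or $\Lambda$.

(A1) *Gaussian first layer.* The first preactivation is $z=Wx+b$. The entries of $W$ and $b$ are independent Gaussians, with $W_{ij}\sim\mathcal N(M_{ij},S_{ij}^2)$, where $S_{ij}=0$ is allowed. The rest of the network is an arbitrary stochastic function of $z$, with randomness independent of $(W,b)$. Set
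$$v_{ij}=\operatorname{Var}(b_i)+\sum_{j'\ne j}S_{ij'}^2\,(|\bar x_{j'}|-r)_+^2,\qquad
\beta=r\max_j\Big(\sum_i\frac{M_{ij}^2+S_{ij}^2}{v_{ij}}\Big)^{1/2},$$
and assume that these numbers are positive.

The parameter $\beta$ is the signal-to-noise ratio of a *single* input coordinate. Suppose the first layer has width $m$, its weight means and standard deviations are $O(n^{-1/2})$, and $v_{ij}=\Omega(1)$. Then $\beta=O(r\sqrt{m/n})$.

(A2) *ReLU network.* We have $c(\phi(x))=z_{D+1}(x)$, where $D\ge1$ and
$$z_1(x)=W_1x+b_1,\qquad z_{l+1}(x)=W_{l+1}\,z_l(x)_++b_{l+1}.$$
The parameters may be deterministic or have any joint law, which covers MC-Dropout. Set
$$\Lambda=r\,\mathbb E\Big[\|W_1\|_F\prod_{l=2}^{D+1}\|W_l\|\Big].$$

For deterministic weights, $\Lambda\le r\sqrt n\prod_l\|W_l\|$. Softmax outputs with a fixed number of labels are also covered (Appendix C.4).

**Main Result.**

**Theorem 1.** *One can deterministically construct a finite list $\mathcal Q\subset\mathcal P$ with $\max_{q\in\mathcal Q}V(q)\ge\mathrm{OPT}-\epsilon/2$. The list depends on the network only through $(n,\beta)$ or $(D,\Lambda)$. Its size is at most $e^H$, where $H$ can be chosen as follows.*

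1. *Under (A1), with $L=\log(2n(1+\beta)/\epsilon)$,*
$$H=O\Big(L+\frac{L^2}{\log(1+1/\beta)}\Big).$$
2. *Under (A2), with $\kappa=2+\Lambda/\epsilon$, for every $\eta>0$,*
$$H=C_\eta^{D}\,\kappa^{2/3+\eta},$$
*where $C_\eta$ depends only on $\eta$.*
3. *Under (A2), at every depth, $H=O(\kappa\log\kappa)$.*

*In each case, complete verification takes time polynomial in $e^H$, $1/\epsilon$, $\log(1/\delta)$, the input length and the cost of one forward pass.*

*Proof sketch.* Propositions 2 and 3 replace any $p\in\mathcal P$ by a member of $\mathcal P$ that has few atoms and nearly the same value. Proposition 1 discretizes such laws without leaving $\mathcal P$. Appendix A gives the details. ∎

For constant $\beta$ and $\epsilon\ge1/\mathrm{poly}(n)$, part 1 gives $n^{O(\log n)}$. If $\beta\le n^{-\Omega(1)}$, it gives polynomial time. Since the later layers in (A1) are arbitrary, part 1 also solves the input subproblem of the functional Lagrangian for every efficiently evaluable multiplier with values in $[0,1]$.

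**Example.** Completeness requires using the fact that all coordinates share one law. Let $n$ be even, $\bar x=0$, $r=\sigma=1$, and
$$h(x)=\Big(\frac2n\sum_{i\le n/2}|x_i|-\frac2n\sum_{i>n/2}|x_i|\Big)_+ .$$
Under i.i.d. noise, the expression in parentheses has mean zero and variance at most $1/n$. Hence $\mathrm{OPT}\le n^{-1/2}$. If the first half of the coordinates receives random signs and the second half receives no noise, the value is $1$.

Any bound that remains valid for independent, non-identical noise is therefore vacuous here. This includes the linear-exponential bound of Berrada et al. (2021). In contrast, this network has $\Lambda=4$, so Theorem 1 verifies it with a list whose size does not depend on $n$.

### 3.2 Verification Algorithm

**Parameterization.** For $u,v\ge0$, let $T(u,v)$ be the mean-zero law on $\{-u,v\}$. It is the point mass $\delta_0$ if $uv=0$. Let $s(q)$ be the smallest sub-Gaussian parameter of a mean-zero law $q$.

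**Algorithm 1.** The parameters are integers $k$ and $J$.

1. List all laws
$$q=\sum_{a=1}^k\pi_aT(u_a,v_a)+\Big(1-\sum_a\pi_a\Big)\delta_0$$
with $\pi_a,\,u_a/r,\,v_a/r\in\{0,1/J,\dots,1\}$ and $\sum_a\pi_a\le1$.
2. For each $q$, compute a positive rational $\hat s\in[s(q),\,s(q)+r/\sqrt J]$. Multiply the atom locations by $\min(1,\sigma/\hat s)$. Call the resulting list $\mathcal Q$.
3. By sampling, compute estimates $\hat V(q)$ that are all within $\epsilon/4$ of $V(q)$ with probability at least $1-\delta$.
4. Return a maximizer $q$ of $\hat V$, together with $U=\hat V(q)+3\epsilon/4$.

**Correctness.**

**Proposition 1.** *Suppose that every $p\in\mathcal P$ has a counterpart $q\in\mathcal P$ with at most $k$ atoms and $|V(p)-V(q)|\le\epsilon/4$. Suppose also that every coupling $(\omega,\omega')$ of mean-zero laws $p,p'$ on $[-r,r]$ satisfies*
$$|V(p)-V(p')|\le (G/r)\,\|\omega-\omega'\|_{L^2}.\tag{2}$$
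*Let $J=\lceil144k(1+G/\epsilon)^2\rceil$. Then $\mathcal Q\subset\mathcal P$, $|\mathcal Q|\le(J+1)^{3k}$ and $\max_{\mathcal Q}V\ge\mathrm{OPT}-\epsilon/2$. Algorithm 1 satisfies Definition 1.*

### 3.3 Bounds for Specific Network Classes

**Networks with a Gaussian First Layer.** Here $h$ is analytic in each input coordinate on a complex strip, even though the layer's variance depends on the input. Only the first few moments of the noise therefore matter. Gauss quadrature matches these moments, and it also preserves the sub-Gaussian constraint exactly.

**Proposition 2.** *For every $p\in\mathcal P$ and $k\ge1$, there is $q\in\mathcal P$ with at most $k$ atoms such that every network satisfying (A1) has*
$$|V(p)-V(q)|\le16\,n\beta\,\Big(1+\frac1{2\beta}\Big)^{-(2k-1)}.$$
*Moreover, (2) holds with $G=4n\beta$.*

The proof is in Appendix B. For example, if $n=784$ and $\beta=0.1$, then laws with four atoms attain the worst case to within $0.005$.

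**ReLU Networks.** Divide $[-r,r]$ into $k$ intervals, and replace the noise by its conditional mean on each. A Lipschitz estimate gives error $\Lambda/k$. A suitable partition does better.

**Proposition 3.** *For every $\alpha\in(0,3/2)$ there is a constant $C_\alpha$ with the following property. For every law $p$ on $[-r,r]$ and every $k\ge1$, there is a partition into at most $k$ intervals such that the law $q$ of $\mathbb E[\omega\mid\text{interval containing }\omega]$ satisfies*
$$|V(p)-V(q)|\le C_\alpha^D\,\Lambda\,k^{-\alpha}$$
*for all networks satisfying (A2), in all dimensions and of all widths. If $p\in\mathcal P$, then $q\in\mathcal P$. Moreover, (2) holds with $G=\Lambda$.*

The proof is in Appendix C. The rounding is unbiased, so only neurons that change sign can affect the mean. We control them by an induction over both layers and scales. If a layer is nearly affine at one scale, few of its neurons lie close to their thresholds at the next finer scale. If few neurons lie close to their thresholds, the following layer is nearly affine.

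## 4 Related Work

**Verification of Probabilistic Specifications.** Weng et al. (2019) and Fazlyab et al. (2019) bound the behavior of deterministic networks on random inputs. Wicker et al. (2020) and Adams et al. (2023) give certified bounds for BNNs, and Cardelli et al. (2019) give statistical guarantees. Our specification is due to Berrada et al. (2021). Rusak et al. (2020) train against a learned adversarial noise law, without an optimality guarantee. To our knowledge, neither a complete verifier with these running times nor matching lower bounds were known for this specification.

Soltanalian (2026) shows that exact verification remains hard after the weights are randomly perturbed once. Under (A1), we instead verify the expectation over the weights.

**Extremal Distributions and Moment Matching.** When each independent coordinate may have its own law, finitely many moment constraints lead to extremal laws with few atoms (Hoeffding, 1955). That argument uses linearity in each law, which is lost when the laws must agree (Hoeffding and Shrikhande, 1955). Kharitenko et al. (2025) develop a sequence of convex relaxations for Wasserstein balls with i.i.d. structure.

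The moment matching in Proposition 2 follows an idea used for Gaussian mixtures by Ghosal and van der Vaart (2001). Wu and Yang (2020) use Gauss quadrature and unbiased moment estimates in that setting. We use these tools in our upper and lower bounds for BNNs, respectively.

**Norm-Constrained Networks.** Anil et al. (2019) and Neumayer et al. (2022) show that norm constraints restrict what ReLU networks can represent. The number $3/2$ is the classical threshold for boundedness of $u\mapsto u_+$ on the Sobolev spaces $H^s$ (Bourdaud and Meyer, 1991), and this suggested the exponent in Proposition 3. However, applying a one-dimensional estimate to each coordinate in turn costs a factor $n$ in place of $\sqrt n$. That would give about $n^{2/3}$ atoms, which is worse than the Lipschitz estimate. Our proof treats all coordinates together.

The proof uses a small-ball inequality of Rudelson and Vershynin (2015), and the regularization of measures from Bourgain (2010) and Keleti and Shmerkin (2019). Comparing a function's value with its gradient to control sign changes is familiar from polynomial threshold functions (Kane, 2011).

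## 5 Lower Bounds

**Verification Task.** Set $\bar x=0$ and $r=\sigma=1$. The task is to distinguish $h\equiv0$ from $\mathrm{OPT}\ge3/4$, with success probability at least $2/3$. Complete verification with $\epsilon=1/2$ solves it. Randomized ETH states that, for some $c_0>0$, no randomized algorithm decides 3SAT on $N$ variables in time $O(2^{c_0N})$.

**Method.** We encode a truth assignment in the noise law. The network recovers the assignment from its $n$ input samples and checks a formula. A Gaussian layer can transmit $\Omega(\log^2n)$ bits in this way. A ReLU network with unit norm product can recover $\Omega(n^{1/3})$ bits at depth five, and nearly $n^{1/2}$ bits at logarithmic depth.

**Results.**

**Theorem 2.** *Assume randomized ETH, and fix $\eta>0$. The following statements hold for networks of size polynomial in $n$ whose weights are given to the algorithm.*

1. *For every fixed positive bound on $\beta$, the task under (A1) cannot be solved in time $n^{o(\log n)}$, even at constant depth.*
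2. *For deterministic ReLU networks with $D=5$ and $\prod_l\|W_l\|\le1$, it cannot be solved in time $\exp(n^{1/3-\eta})$.*
3. *For deterministic ReLU networks with $D=O_\eta(\log n)$ and $\prod_l\|W_l\|\le1$, it cannot be solved in time $\exp(n^{1/2-\eta})$.*
4. *Suppose each coordinate may have its own law in $\mathcal P$, or the noise is replaced by an arbitrary point of $[-1,1]^n$. Then time $\exp(n^{1-\eta})$ is insufficient for all three classes, with $\beta=1$ in the first.*

*Unconditionally, algorithms that only evaluate the network need $n^{\Omega(\log n)}$, $\exp(\Omega(n^{1/3}))$ and $\exp(\Omega(n^{1/2-\eta}))$ evaluations in cases 1, 2 and 3, respectively, for infinitely many $n$.*

The proof is in Appendix D. In cases 2 and 3 we have $\Lambda\le\sqrt n$, and depth can be increased by adding identity layers. Theorems 1 and 2 therefore give Table 1.

## 6 Conclusion

Verification against all i.i.d. noise laws admits complete algorithms that are much faster than is possible for worst-case perturbations, assuming randomized ETH. A Gaussian first layer makes the problem quasi-polynomial. For norm-bounded ReLU networks, the exponent changes from $1/3$ to $1/2$ around logarithmic depth.

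**Limitations.** The reduction to a finite list is deterministic, but the final expectations are estimated by sampling. The guarantee thus has failure probability $\delta$, whereas the incomplete bounds of Berrada et al. hold with certainty. Our constants are large, and we make no claim about practical running times. Assumption (A1) excludes truncated Gaussians and shared random weights in the first layer. We do not determine the exact ReLU exponent below five hidden layers or within the window $D=\Theta(\log n)$.

**Broader Impact and Risks.** The guarantees depend on the noise being identically distributed. The example in Section 3.1 shows that they can fail entirely when two parts of a sensor behave differently.

# Appendix

## A Proof of the Verification Theorem

### Proof of Proposition 1

The size bound is immediate, and step 2 ensures that $\mathcal Q\subset\mathcal P$.

Let $p\in\mathcal P$ have at most $k$ atoms. Choose a negative atom $-u$ and a positive atom $v$, and subtract the largest possible multiple of $T(u,v)$. This removes an atom and keeps the mean zero. Repeating this expresses $p$ in the form of step 1, with real parameters $\pi_a,u_a,v_a$. Round them down to grid values $\pi'_a,u'_a,v'_a$, and call the resulting law $q$.

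Any mean-zero law on $[-u,v]$ becomes $T(u,v)$ when each point is sent to a random endpoint in a way that preserves its mean. Apply this to $T(u'_a,v'_a)$ with weight $\pi'_a$, and to $\delta_0$ with weight $\pi_a-\pi'_a$. We obtain a coupling of $\omega\sim p$ and $\omega'\sim q$ with $\mathbb E[\omega\mid\omega']=\omega'$. Jensen's inequality gives $s(q)\le\sigma$. Since $T(u,v)$ has variance $uv$,
$$\mathbb E(\omega-\omega')^2=\sum_a(\pi_au_av_a-\pi'_au'_av'_a)\le3kr^2/J.$$

We have $\|\omega'\|_{L^2}\le s(q)\le\hat s$, so step 2 moves $\omega'$ by at most $(\hat s-\sigma)_+\le r/\sqrt J$ in $L^2$. By (2), the total change in value is at most $G(\sqrt{3k}+1)/\sqrt J\le\epsilon/4$. Hence $\max_{\mathcal Q}V\ge\mathrm{OPT}-\epsilon/2$, and (1) holds whenever all estimates in step 3 are accurate. ∎

**Running time.** Step 3 needs $O(\epsilon^{-2}\log(2|\mathcal Q|/\delta))$ samples per law, by Hoeffding's inequality.

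For step 2, scale to $r=1$ and let $\psi$ be the log moment generating function of $q$. Then $s(q)^2$ is the supremum of
$$\frac{2\psi(t)}{t^2}=\int_0^12(1-u)\,\psi''(ut)\,du.$$
This function lies in $[0,2/|t|]$. It is $1$-Lipschitz, because $\psi'''$ is a third central moment of a law on $[-1,1]$ and so $|\psi'''|\le2$. A grid of $\mathrm{poly}(J)$ values of $t$ therefore determines $\hat s$ to the required accuracy.

### Proof of Theorem 1

Proposition 1 gives $\log|\mathcal Q|=O(k\log(2+k+G/\epsilon))$.

For part 1, Proposition 2 allows $k=O(1+L/\log(1+1/\beta))$ and $G=4n\beta$. The logarithm above is then $O(L)$.

For part 2, choose $\alpha<3/2$ with $1/\alpha<2/3+\eta$. Proposition 3 allows $k=\lceil(4C_\alpha^D\kappa)^{1/\alpha}\rceil$ and $G=\Lambda$. The logarithmic factor is absorbed into $C_\eta^D\kappa^{2/3+\eta}$.

For part 3, take conditional means on $k=\lceil4\kappa\rceil$ equal intervals. This preserves $\mathcal P$ by Jensen's inequality and moves the noise by at most $r/k$ in $L^2$. Now apply (2) with $G=\Lambda$. ∎

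## B Proof of Proposition 2

**Analytic continuation.** Fix $j$, and fix all other input coordinates within distance $r$ of their nominal values. As functions of $u=x_j$, the preactivations are independent Gaussians with means $\mu_i+M_{ij}u$ and variances $w_i=v_i+S_{ij}^2u^2$, where $v_i\ge v_{ij}$. The value of $h$ is the integral of a fixed $[0,1]$-valued function against their joint density.

For complex $\mu,w$ with $\operatorname{Re}w>0$, completing the square gives
$$\int_{\mathbb R}\Big|\frac{e^{-(z-\mu)^2/(2w)}}{\sqrt{2\pi w}}\Big|\,dz=\Big(\frac{|w|}{\operatorname{Re}w}\Big)^{1/2}\exp\Big(\frac{(\operatorname{Im}\mu)^2}{2\operatorname{Re}w}\Big).\tag{3}$$

Let $u=a+\mathrm ib$ with $|b|\le r/(2\beta)$. Then $\sum_i(M_{ij}^2+S_{ij}^2)b^2/v_i\le1/4$. In particular,
$$\operatorname{Re}w_i\ge\tfrac34v_i+S_{ij}^2a^2,\qquad\operatorname{Im}w_i=2S_{ij}^2ab.$$
The AM–GM inequality gives $(\operatorname{Im}w_i/\operatorname{Re}w_i)^2\le4S_{ij}^2b^2/(3v_i)$. Hence the logarithm of the product of (3) over $i$ is at most
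$$\sum_i\frac{(S_{ij}^2+2M_{ij}^2)\,b^2}{3v_i}\le\frac16.$$

The densities are holomorphic in $u$ and are dominated by an integrable function, locally uniformly in $u$. Thus $h$ extends holomorphically in $x_j$ to the strip $|\operatorname{Im}u|<r/(2\beta)$, where $|h|\le e^{1/6}<2$. Cauchy's estimate gives $|\partial_jh|\le4\beta/r$ on the input box. This proves (2) with $G=4n\beta$.

**Moment matching.** We use Bernstein's theorem (Trefethen, 2013, Theorem 8.2). Suppose a function is holomorphic and bounded by $A$ inside the ellipse with foci $\pm1$ and sum of semi-axes $\rho>1$. Then on $[-1,1]$ it is within $2A\rho^{-m}/(\rho-1)$ of a polynomial of degree at most $m$.

In the variable $(x_j-\bar x_j)/r$, the ellipse with $\rho=1+1/(2\beta)$ lies in our strip. So $h$, as a function of $x_j$, is within $8\beta\rho^{-(2k-1)}$ of a polynomial of degree at most $2k-1$. Suppose $p$ and $q$ have the same moments up to order $2k-1$. Replacing $p$ by $q$ one coordinate at a time then gives
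$$|V(p)-V(q)|\le16n\beta\rho^{-(2k-1)}.$$

**Feasibility.** If $p$ is supported on at most $k$ points, take $q=p$. Otherwise, let $q$ be its $k$-point Gauss quadrature. This is a probability law on points $\omega_1,\dots,\omega_k\in[-r,r]$ with the same moments as $p$ up to order $2k-1$.

Fix $t\in\mathbb R$. Let $P$ be the polynomial of degree at most $2k-1$ that matches $e^{t\omega}$ and its derivative at these points. By the Hermite remainder formula, for some $\xi=\xi(\omega)$,
$$e^{t\omega}-P(\omega)=\frac{t^{2k}e^{t\xi}}{(2k)!}\prod_a(\omega-\omega_a)^2\ge0.$$
Therefore $\int e^{t\omega}dq=\int P\,dq=\int P\,dp\le\int e^{t\omega}dp$, and $q\in\mathcal P$. ∎

## C Proof of Proposition 3

For a deterministic scalar ReLU network $f$, write $[f]=\|W_1\|_F\prod_{l\ge2}\|W_l\|$. Suppose the pairs $(X_i,X_i')$ are i.i.d. with $\mathbb EX_i=\mathbb EX_i'$. Then $\mathbb E\|W_1(X-X')\|^2=\|W_1\|_F^2\,\mathbb E(X_1-X_1')^2$, so
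$$|\mathbb Ef(X)-\mathbb Ef(X')|\le[f]\,\|X_1-X_1'\|_{L^2}.\tag{4}$$
Averaging over the weights proves (2) with $G=\Lambda$. Conditional means preserve $\mathcal P$ by Jensen's inequality.

For the main inequality, change variables to $X_i=(\omega_i+r)/(3r)\in[0,1)$. This multiplies $W_1$ by $3r$. Our partition will not depend on the network, so it suffices to prove a bound $C_\alpha^D[f]k^{-\alpha}$ for deterministic weights and then average.

Fix an integer $K\ge3$. A *cell of level $t$* is an interval $[aK^{-t},(a+1)K^{-t})\subset[0,1)$ with $a$ an integer. It has $K$ children of level $t+1$. Call a law $\nu$ on $[0,1)$ *$(\gamma_0,\dots,\gamma_{T-1})$-regular* if $\nu(I')\le\gamma_t\nu(I)$ whenever $t<T$ and $I'$ is a child of a level-$t$ cell $I$. This forces $\gamma_t\ge1/K$.

### C.1 Regular Laws

**Lemma 1.** *Let the $X_i$ be i.i.d. with a $(\gamma_0,\dots,\gamma_{T-1})$-regular law. Let $Y_i$ be the conditional mean of $X_i$ given its level-$T$ cell. Every ReLU network $f$ with $D$ hidden layers satisfies*
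$$|\mathbb Ef(X)-\mathbb Ef(Y)|\le[f]\,K^{-T}\Big((100K^3)^D\,(C\log K)^T\prod_{t<T}\gamma_t\Big)^{1/2}.$$

We use the following case of Rudelson and Vershynin (2015, Corollary 1.4).

> If independent real variables $\xi_i$ satisfy $\sup_a\Pr(|\xi_i-a|\le\tau)\le\gamma$, then every nonzero vector $g$ satisfies $\sup_a\Pr(|\sum_ig_i\xi_i-a|\le\tau\|g\|)\le C\gamma$.

*Proof.* If $[f]=0$, then $f$ is constant. Otherwise, by positive homogeneity, we may assume that $\|W_1\|_F=1$ and $\|W_l\|=1$ for $l\ge2$.

**Scales.** For $0\le t\le T$, let $\mathbb E_t$ and $\Pr_t$ condition on the level-$t$ cells of all coordinates. Set
$$\tau_t=K^{-t},\qquad y^t=\mathbb E_tX,\qquad y^{T+1}=X,\qquad u^t=y^{t+1}-y^t.$$
Under this conditioning, the coordinates of $u^t$ are independent and centered, and each lies in an interval of length $\tau_t$.

Let $g\neq0$ be determined by the level-$t$ cells, and put $\xi=\langle g,u^t\rangle$ and $s=\tau_t\|g\|$. Hoeffding's inequality and its moment bounds give
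$$\Pr\nolimits_t(|\xi|\ge v)\le2e^{-2v^2/s^2},\qquad\mathbb E_t\xi^2\le s^2/4,\qquad\mathbb E_t\xi^4\le s^4.\tag{5}$$
For $t<T$, the coordinate $y_i^{t+1}$ lies in the same child cell as $X_i$. An interval of length $2\tau_{t+1}$ meets at most three children. The small-ball inequality therefore yields
$$\sup_a\Pr\nolimits_t(|\xi-a|\le s/K)\le C\gamma_t.\tag{6}$$

**Two quantities.** Define matrices $J_1=W_1$ and
$$J_{l+1}(x)=W_{l+1}\operatorname{diag}\big(\mathbf 1[z_l(x)>0]\big)J_l(x).$$
They satisfy $\|J_l(x)\|_F\le1$. Let $J_{l,j}$ denote row $j$, and set
$$e_l^t=z_l(y^{t+1})-z_l(y^t)-J_l(y^t)u^t.$$
Let $\Phi(a,s)=s^4/(s^2+a^2)$, with $\Phi(0,0)=0$. For $0\le t\le T$, define
$$R_l(t)=\mathbb E\Big[\tau_t^{-2}\|e_l^t\|^2+\|J_l(y^{t+1})-J_l(y^t)\|_F^2\Big],$$
$$P_l(t)=\tau_t^{-2}\sum_j\mathbb E\,\Phi\big(z_{l,j}(y^t),\ \tau_t\|J_{l,j}(y^t)\|\big).$$
The first measures how far layer $l$ is from affine at scale $\tau_t$. The second measures the squared gradient norm carried by neurons near their thresholds. We have $R_1(t)=0$ and $P_l(0)\le1$.

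For a fixed neuron $j$ of layer $l$, abbreviate
$$a=z_{l,j}(y^t),\quad a'=z_{l,j}(y^{t+1}),\quad g=J_{l,j}(y^t),\quad g'=J_{l,j}(y^{t+1}).$$
Define $\xi$ and $s$ from $g$ as above. Then $a'=a+\xi+e$, where $e$ is coordinate $j$ of $e_l^t$. The estimates involving $\xi$ below are trivial when $g=0$. We repeatedly use $\min(s^2,s^4/a^2)\le2\Phi(a,s)$.

**From one layer to the next.** We claim that
$$R_{l+1}(t)\le10R_l(t)+8P_l(t)\qquad(0\le t\le T).\tag{7}$$
First,
$$\big|a'_+-a_+-\mathbf 1[a>0]\,\xi\big|\le|e|+|\xi|\,\mathbf 1[|\xi|\ge|a|].$$
By (5), the conditional second moment of the left side is at most $2\mathbb E_te^2+4\Phi(a,s)$.

Second, let $E$ be the event $\mathbf 1[a'>0]\ne\mathbf 1[a>0]$. Then
$$\big\|\mathbf 1[a'>0]\,g'-\mathbf 1[a>0]\,g\big\|^2\le2\|g'-g\|^2+2\tau_t^{-2}s^2\,\mathbf 1_E.$$
If $|a|\le s$, we have $s^2\le2\Phi(a,s)$. If $|a|>s$, the event $E$ requires $|\xi|\ge|a|/2$ or $|e|\ge s/2$, and we apply Chebyshev's inequality to each. In both cases,
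$$s^2\Pr\nolimits_t(E)\le2\Phi(a,s)+4\mathbb E_te^2.$$
Divide the first estimate by $\tau_t^2$, add the second, and sum over $j$. Multiplication by $W_{l+1}$ increases neither Euclidean nor Frobenius norms, so (7) follows.

**From one scale to the next.** We claim that, for some $b=C\log K\ge1$,
$$P_l(t+1)\le b\gamma_tP_l(t)+12K^2R_l(t)\qquad(0\le t<T).\tag{8}$$
The function $\sqrt{\Phi(a,s)}=s^2/\sqrt{s^2+a^2}$ is $1$-Lipschitz in $a$ and $2$-Lipschitz in $s$. With $\zeta=s/K$, this gives
$$\Phi(a',\tau_{t+1}\|g'\|)\le3\Phi(a+\xi,\zeta)+3e^2+12\tau_{t+1}^2\|g'-g\|^2.\tag{9}$$
Write $\mathbb E_t\Phi(a+\xi,\zeta)=\zeta^2Q$, where
$$Q=\mathbb E_t\,\frac{\zeta^2}{\zeta^2+(a+\xi)^2}.$$
Covering the line by intervals of length $2\zeta$ and applying (6) gives $Q\le C\gamma_t$. We use this bound when $a^2\le2s^2\log K$. When $a^2>2s^2\log K$, we split according to whether $|\xi|\ge|a|/2$ and apply (5):
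$$Q\le2e^{-a^2/(2s^2)}+\frac{4s^2}{K^2a^2}\le\frac{8\log K}{K}\cdot\frac{s^2}{a^2}.$$
The last step holds because $xe^{-x}$ decreases for $x\ge\log K\ge1$. Since $\gamma_t\ge1/K$, both cases give
$$Q\le C\gamma_t\log K\cdot\frac{s^2}{s^2+a^2}.$$
Consequently,
$$\tau_{t+1}^{-2}\,\mathbb E_t\Phi(a+\xi,\zeta)=\|g\|^2Q\le C\gamma_t\log K\cdot\tau_t^{-2}\,\Phi(a,s).$$
Dividing (9) by $\tau_{t+1}^2$, taking expectations and summing over $j$ proves (8).

**Solving the recursions.** Put
$$w_t=(2b)^t\prod_{t'<t}\gamma_{t'},\qquad\bar P_l=\max_{t\le T}\frac{P_l(t)}{w_t},\qquad\bar R_l=\max_{t\le T}\frac{R_l(t)}{w_t}.$$
Since $w_{t+1}=2b\gamma_tw_t\ge2w_t/K$, inequality (8) gives
$$\bar P_l\le\max\big(1,\ \tfrac12\bar P_l+6K^3\bar R_l\big).$$
Hence $\bar P_l\le1+12K^3\bar R_l$. By (7), $1+\bar R_{l+1}\le100K^3(1+\bar R_l)$. As $\bar R_1=0$, we obtain $\bar R_{D+1}\le(100K^3)^D$.

Finally, $Y=y^T$ and $\mathbb E_Tu^T=0$, so
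$$|\mathbb Ef(X)-\mathbb Ef(Y)|=|\mathbb E\,e_{D+1}^T|\le\tau_T\sqrt{w_T\bar R_{D+1}}.\qquad∎$$

### C.2 Extracting a Regular Piece

The next lemma is a version of Bourgain's regularization argument. Put $\theta=1/(2(\log_2K+2)^2)$.

**Lemma 2.** *Let $\mu$ be a nonzero finite measure on $[0,1)$ whose level-$T$ cells have mass at most $\lambda$. There is a union $A$ of level-$T$ cells of positive mass such that $\mu(A)\ge\theta^T\mu([0,1))$ and $\mu|_A/\mu(A)$ is regular with*
$$\prod_{t<T}\gamma_t\le8^T\lambda/\mu(A).$$

*Proof.* For $t=T-1,\dots,0$, apply the following steps to the current measure.

1. Discard each level-$(t+1)$ cell that carries at most a fraction $1/(2K)$ of its parent's mass. At least half of the total mass remains.
2. Group the remaining level-$(t+1)$ cells by the dyadic range of this fraction, and keep the heaviest group. Surviving siblings now have masses within a factor of two.
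3. Group their parents by the dyadic range $[2^a,2^{a+1})$ of the number of surviving children, and keep the heaviest group.

Each grouping has at most $\log_2K+2$ groups, so at least a fraction $\theta$ of the mass survives. Every surviving child has conditional mass in $[\gamma_t/8,\gamma_t]$, where $\gamma_t=2^{1-a}$.

Later rounds delete only whole cells of level at most $t$, so they leave these conditional masses unchanged. Let $A$ be the set that survives all rounds. For any level-$T$ cell $I\subset A$, we get $\prod_t(\gamma_t/8)\le\mu(I)/\mu(A)\le\lambda/\mu(A)$. ∎

### C.3 Constructing the Partition

Let $\mu$ be the law of $X_i$, and fix an integer $m\ge1$. Start from the cells of level $m$. Repeatedly split every cell that has level below $2m$ and mass above $K^{-m}$.

Fewer than $K^m$ cells are split at each level, so there are at most $2mK^{m+1}$ final cells. Each final cell of level below $2m$ has mass at most $K^{-m}$.

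For a union $A$ of final cells, *rounding on $A$* replaces every coordinate that falls in $A$ by the conditional mean of its cell. It changes neither the cell masses nor the law outside $A$. We may therefore round disjoint sets in turn and add the resulting changes in $\mathbb Ef$.

By (4), rounding on a union $A$ of level-$T$ cells costs at most
$$[f]\,K^{-T}\sqrt{\mu(A)}.\tag{10}$$
In particular, all the cells of level $2m$ together cost at most $[f]K^{-2m}$.

Fix $m\le T<2m$, and restrict $\mu$ to the final cells of level $T$. Repeatedly extract pieces using Lemma 2, with $\lambda=K^{-m}$. After at most $\lceil\theta^{-T}T\log K\rceil$ extractions, the remaining mass is at most $K^{-T}$. By (10), rounding this remainder costs at most $[f]K^{-3m/2}$.

To round an extracted piece $A$, condition on $S=\{i:X_i\in A\}$ and on the coordinates outside $S$. The coordinates in $S$ are then i.i.d. with the regular law $\mu|_A/\mu(A)$. As a function of these coordinates, $f$ is a network $f_S$ whose first matrix consists of the columns of $W_1$ indexed by $S$. Each index belongs to $S$ with probability $\mu(A)$, so
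$$\mathbb E[f_S]\le[f]\sqrt{\mu(A)}.$$
Apply Lemma 1 and average. The factors involving $\mu(A)$ cancel, and the cost is at most
$$[f]\,(100K^3)^{D/2}\,(C\log K)^{T/2}\,K^{-T-m/2}.$$

We have $m\le T<2m$ and $\theta^{-1}\le C\log^2K$. Summing over all pieces and levels therefore bounds the total cost by
$$[f]\,(100K^3)^{D/2}\,(C\log K)^{6m}\,K^{-3m/2}.\tag{11}$$

Given $\alpha<3/2$, choose $\alpha'\in(\alpha,3/2)$. Then choose $K$ so large that $(C\log K)^6\le K^{3/2-\alpha'}$.

If $k\ge2K^2$, take the largest $m$ with $2mK^{m+1}\le k$. Then $k<2(m+1)K^{m+2}$, so $K^{-\alpha'm}=O_\alpha(k^{-\alpha})$. Thus (11) is at most $C_\alpha^D[f]k^{-\alpha}$. If $k<2K^2$, use a single interval, apply (4), and enlarge $C_\alpha$. This proves Proposition 3. ∎

### C.4 Softmax Outputs

Suppose the network outputs $\ell$ logits and $c(y)=a^\top\mathrm{softmax}(y)$, with $a\in[0,1]^\ell$. This includes both examples in Section 2.3. Set $u_1=y_1$. Then
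$$u_j=u_{j-1}+\log(1+e^{y_j-u_{j-1}})\quad(2\le j\le\ell),\qquad\mathrm{softmax}(y)_i=e^{-(u_\ell-y_i)_+}.$$
These formulas compute $c$ in $\ell$ layers, with weights bounded in terms of $\ell$. The activations are $t$, $\log(1+e^t)$ and $e^{-t_+}$. Each has a derivative bounded by $1$ and of total variation at most $2$.

On a bounded interval, each activation is therefore a uniform limit of interpolants $c_0+\sum_jc_j(t-t_j)_+$ with $\sum_{j\ge1}|c_j|\le3$. Give neuron $j$ incoming weight $\sqrt{|c_j|}$ and outgoing weight $\operatorname{sign}(c_j)\sqrt{|c_j|}$. Both weight vectors then have norm at most $\sqrt3$.

Thus, on bounded sets, $c$ is a uniform limit of ReLU networks with $\ell$ hidden layers and a product of spectral norms at most some $C_\ell$. We pass to the limit for each realization of the weights. Proposition 3 and Theorem 1 follow, with $D+\ell$ and $C_\ell\Lambda$ in place of $D$ and $\Lambda$. The algorithm still evaluates the original network.

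## D Proof of the Lower Bounds

### D.1 Checking a Formula

Let $F$ be a CNF formula on $N$ variables, with at most three literals per clause. For $y\in\mathbb R^N$, give the positive literal of variable $a$ the value $(2y_a-1)_+$, and give its negation the value $(1-2y_a)_+$. For $t>0$, define
$$\Psi_{F,t}(y)=\Big(1-\frac1t\sum_{\text{clauses}}\big(1-\text{sum of the clause's literal values}\big)_+\Big)_+ .$$
This is a ReLU network with three hidden layers and values in $[0,1]$.

Say that $y$ *represents* $v\in\{0,1\}^N$ if $y_a\ge1$ whenever $v_a=1$ and $y_a\le0$ whenever $v_a=0$. We use three properties.

- **(F1)** If $y$ represents a satisfying assignment, then $\Psi_{F,t}(y)=1$.
- **(F2)** If $\Psi_{F,t}(y)>0$, then the assignment $(\mathbf 1[y_a>1/2])_a$ violates fewer than $t$ clauses. Indeed, every literal of a violated clause has value zero.
- **(F3)** If each variable occurs $O(1)$ times and $t=\Omega(N)$, the product of spectral norms is $O(N^{-1/2})$. The literal and clause matrices have bounded norm, and the sum over clauses has norm $O(\sqrt N/t)$.

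We also use a standard consequence of sparsification (Impagliazzo et al., 2001), quasi-linear PCPs (Dinur, 2007) and occurrence reduction (Papadimitriou and Yannakakis, 1991).

> **Gap-3SAT.** Under randomized ETH, there is $c_1>0$ such that, for every $\eta>0$, the following problem has no randomized algorithm with running time $\exp(N^{1-\eta})$. Given a formula on $N$ variables, each occurring $O(1)$ times, distinguish the case where it is satisfiable from the case where every assignment violates at least $c_1N$ clauses.

Each construction below gives a network $y(x)$ and laws $p_v\in\mathcal P$. Under i.i.d. noise from $p_v$, the output $y$ represents $v$ with probability at least $3/4$.

We compose $y$ with $\Psi_{F,t}$, taking $t=1$ for 3SAT and $t=c_1N$ for Gap-3SAT. By (F1), satisfiable formulas give $\mathrm{OPT}\ge3/4$. By (F2), negative instances give $h\equiv0$.

### D.2 Gaussian First Layer

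Let $\beta=2^{-b}$, with $b\ge0$ an integer. For a large integer $d$, set
$$B=d(b+1),\qquad N=dB,\qquad n=2^{20B},\qquad R=\lceil10\sqrt B\rceil.$$
The first layer is $z_i=w_ix_i+b_i$, with $w_i\sim\mathcal N(0,\beta^2)$ and $b_i\sim\mathcal N(R,1)$. Its parameter in (A1) is $\beta$. Given $\omega_i$, the variable $\zeta_i=z_i-R$ is a centered Gaussian with variance $1+\beta^2\omega_i^2\le2$.

**Encoding.** Split $v\in\{0,1\}^N$ into integers $I_1,\dots,I_d$ of $B$ bits each. Let $p_v$ be the symmetric law with
$$\Pr(\omega^2=a/d)=I_a\,2^{-2B}\qquad(1\le a\le d),$$
and put the remaining mass at zero. This is possible because $d\,2^{-B}\le1$.

**Decoding.** Let $\sum_{j=0}^dc_{aj}s^j$ be the Lagrange polynomial that equals $1$ at $s=1+\beta^2a/d$ and vanishes at the other nodes $1+\beta^2a'/d$, where $0\le a'\le d$. Its product formula gives
$$\sum_j|c_{aj}|\le\frac{3^d\,d^d}{\beta^{2d}\,a!\,(d-a)!}\le(6e/\beta^2)^d.$$
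Define
$$Q_a(\zeta)=\sum_{j=0}^dc_{aj}\frac{\zeta^{2j}}{(2j-1)!!},$$
with $(-1)!!=1$. The Gaussian moment formula gives $\mathbb EQ_a(\zeta_i)=I_a2^{-2B}$. Since $(4j-1)!!\le4^j((2j-1)!!)^2$, we also have
$$\|Q_a(\zeta_i)\|_{L^2}\le(24e/\beta^2)^d\le2^{7B}.$$

The estimate $2^{2B}n^{-1}\sum_iQ_a(\zeta_i)$ thus has mean $I_a$ and standard deviation at most $2^{-B}$. By Chebyshev's inequality, all $d$ estimates are within $1/8$ of their means, except with probability $64d\,4^{-B}$. Also, $|\zeta_i|\le R$ for all $i$, except with probability $2ne^{-25B}$. Both failure probabilities tend to zero.

**Implementation.** When $|\zeta_i|\le R$, the first ReLU leaves $z_i$ unchanged. On $[-R,R]$ we have
$$|Q_a'|\le2d\,e^{R^2}\sum_j|c_{aj}|=2^{O(B)}.$$
A piecewise linear interpolant with $2^{O(B)}$ knots therefore approximates $Q_a$ to within $2^{-2B}/8$. Hence one further hidden layer estimates each $I_a$ to within $1/4$.

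The next layer extracts the bits. For each bit position, it uses a piecewise linear function with $O(2^B)$ knots that equals that bit of $I$ on $[I-1/4,I+1/4]$, for every integer $0\le I<2^B$. The resulting network has constant depth and rational weights, and it can be constructed in time $\mathrm{poly}(n)$.

For fixed $\beta$, we have $n=2^{O(\sqrt N)}$. After padding the formula with unused variables, an $n^{o(\log n)}$ algorithm would solve 3SAT in time $2^{o(N)}$. This proves part 1. More generally, the construction encodes
$$N=\frac{(\log_2n)^2}{400\log_2(2/\beta)}$$
bits, which matches the dependence on $\beta\le1$ in Theorem 1.

### D.3 ReLU Networks

Pad $N$ to a power of two, and let $n\ge32N\log N$. Set $\tau=1/(2N)$ and
$$t_a(x)=\min\big((x-(a-1)\tau)_+,\ \tau\big)\qquad(1\le a\le2N).$$
Suppose a network with $D_0$ hidden layers and a product of spectral norms at most $\rho$ computes $(t_a(x))_a$ on $[-1,1]$. We give two such networks below.

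For $1\le a\le N$, the tent function $\varphi_a=t_{2a-1}-t_{2a}$ equals $\tau$ at $\xi_a=(2a-1)\tau$. It vanishes at every other $\xi_{a'}$ and on $[-1,0]$.

**Encoding.** For each $a$ with $v_a=1$, let $p_v$ put mass $1/(2N)$ on each of $\pm\xi_a$. Put the remaining mass at zero.

Write $u_a=(\varphi_a(\omega_i))_{i\le n}$. If $v_a=0$, then $u_a=0$. By a Chernoff bound, every $\xi_a$ with $v_a=1$ is drawn at least $n/(4N)$ times, except with probability $Ne^{-n/(16N)}\le1/N$. On this event, every $a$ with $v_a=1$ satisfies
$$\|u_a\|\ge\frac{\sqrt n}{4N^{3/2}}.$$

**Decoding.** Let $Z\in\{\pm1\}^{M\times n}$ be a matrix whose uniformly random row has unbiased, four-wise independent entries. One with $M=\mathrm{poly}(n)$ can be constructed in polynomial time (Alon et al., 1986). Then $Z^\top Z=MI$.

The inner product of a random row with $u$ has second moment $\|u\|^2$ and fourth moment at most $3\|u\|^4$. Hölder's inequality therefore gives $\|Zu\|_1/M\ge\|u\|/\sqrt3$. Choose a rational $A$ between $8N^{3/2}/\sqrt n$ and $9N^{3/2}/\sqrt n$, and set
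$$y_a=\frac AM\,\|Zu_a\|_1.$$
On the event above, $y$ represents $v$.

Computing the absolute values and their sum takes one hidden layer. Its two matrices have norms $\sqrt{2M}$ and $A\sqrt{2M}/M$, whose product is $2A$. Forming the tents costs a factor $\sqrt2$. Parallel copies on disjoint coordinates do not increase spectral norms.

By (F3), the complete network for a Gap-3SAT instance has $D_0+4$ hidden layers and
$$\prod_l\|W_l\|\le C\rho N/\sqrt n.$$
Taking $n=\Theta(\rho^2N^2)$, with a sufficiently large constant, makes this product at most one.

**Five hidden layers.** Since $t_a(x)=(x-(a-1)\tau)_+-(x-a\tau)_+$, we may take $D_0=1$ and $\rho=2\sqrt{2N+1}$. Then $n=\Theta(N^3)$, and part 2 follows from the hardness of Gap-3SAT.

**Logarithmic depth.** We first compute $u\mapsto(u_+,(-u)_+)$ on $[-1,1]$ with a norm product close to one. We use the classical fact, known from the quantum Zeno effect, that projections onto slowly turning lines approximate a rotation.

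Fix an integer $d\ge4$. For $0\le j\le d$, let
$$\vartheta_j=2\arctan(j/d),\qquad e_j=(-\cos\vartheta_j,\ \sin\vartheta_j),\qquad e_j^\perp=(\sin\vartheta_j,\ \cos\vartheta_j).$$
Each pair is an orthonormal basis with rational entries. Starting from $(u,0)$, apply for $j=1,\dots,d$ the map
$$w\mapsto\langle w,e_j\rangle\,e_j+\langle w,e_j^\perp\rangle_+\,e_j^\perp.$$
This is one ReLU layer with orthogonal weight matrices. The linear coordinate passes through its ReLU by adding $1$ and subtracting it afterwards.

The $j$-th map fixes $(1,0)$ and sends $e_{j-1}$ to $\cos(\vartheta_j-\vartheta_{j-1})\,e_j$. Since $e_0=(-1,0)$ and $e_d=(0,1)$, the final output is $(u_+,\chi(-u)_+)$, where
$$\chi=\prod_{j=1}^d\cos(\vartheta_j-\vartheta_{j-1})\ge1-2/d.$$
Here we used that each angle increment is at most $2/d$. Dividing the second coordinate by $\chi$ gives the desired map, with norm product at most $e^{4/d}$.

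Up to translations and a signed permutation, this map splits $u\in[0,2w]$ into $(\min(u,w),(u-w)_+)$. Start from $x_+\in[0,1]$, and split every coordinate at the midpoint of its range. After $\log_2(2N)$ rounds we obtain $(t_a(x))_a$, with
$$D_0=1+d\log_2(2N),\qquad\rho=(2N)^{6/d}.$$
Hence $n=\Theta(N^{2+12/d})$. Taking $d\ge6/\eta$ proves part 3.

### D.4 Non-Identical Noise

For ReLU networks, take $n=N$ and $y_a=|x_a|$. Give coordinate $a$ a uniform random sign if $v_a=1$, and the value zero otherwise. Then $y$ represents $v$. By (F3), the product of spectral norms is $O(n^{-1/2})$.

Under (A1), take $z_i=w_ix_i+b_i$ with standard Gaussian $w_i$ and $b_i$, so that $\beta=1$. Assign a block of $\lceil C\log N\rceil$ coordinates to each variable, with the same choice of noise as above. Then $\mathbb E(z_i)_+$ equals $1/\sqrt{2\pi}<0.4$ if $v_a=0$, and $1/\sqrt\pi>0.56$ if $v_a=1$. Set
$$y_a=20\big(\text{average of }(z_i)_+\text{ over block }a-0.45\big).$$
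By Gaussian concentration and a union bound, $y$ represents $v$ with probability at least $3/4$ when $C$ is large. Here $n=O(N\log N)$.

Both constructions also work when every random sign is replaced by $+1$, which covers $\ell_\infty$ perturbations. This proves part 4.

### D.5 Unconditional Bounds

A greedy packing gives a set $\mathcal C\subset\{0,1\}^N$ of size $2^{\Omega(N)}$ with pairwise Hamming distances at least $N/4$. For $v\in\mathcal C$, let $F_v$ consist of the $N$ unit clauses that specify $v$. By (F2), the sets $\{y:\Psi_{F_v,N/8}(y)>0\}$ are pairwise disjoint.

Compose these functions with one of the decoders from Appendix D.2 or D.3. Each resulting network belongs to the corresponding class and has $\mathrm{OPT}\ge3/4$.

Run an algorithm that makes at most $m$ evaluations on the same decoder followed by the zero function. Each evaluation produces a vector $y$ that lies in at most one of the disjoint sets. So for some $v\in\mathcal C$, the probability of ever entering the set for $v$ is at most $m/|\mathcal C|$.

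Couple this run with the run on the network for $v$, using the same randomness. The two runs agree unless that set is entered. Success probability $2/3$ on both networks therefore requires $m\ge|\mathcal C|/3$. Substituting the three relations between $N$ and $n$ completes the proof of Theorem 2. ∎
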